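\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\soft}{\mathrm{S}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\xstar}{x^{\star}}
\newcommand{\wstar}{w^{\star}}
\newcommand{\fstar}{f^{\star}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{A short convergence proof for the proximal gradient method\\ with integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral control of the threshold removes the bias of the iterative shrinkage-thresholding algorithm. Cerone, Fosson, Re and Regruto obtained this result for strongly convex problems by solving the equilibrium equations coordinate by coordinate and applying the Banach fixed-point theorem. We give a shorter, self-contained proof, with the same hypotheses and contraction factor, that needs neither step. It treats thresholding as an error, no larger than the threshold, added to a gradient step. The proof also covers negative thresholds, which the algorithm can generate and the original estimates exclude. As a by-product, we prove linear convergence for least-squares problems that are not strongly convex.
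\end{abstract}

\section{Introduction}\label{sec:IN}
Sparse models are commonly estimated by adding an $\ell_1$ penalty to a smooth cost, as in Lasso \cite{tib96}. The penalized problem can be solved by the iterative shrinkage-thresholding algorithm (ISTA, \cite{dau04}). The penalty selects the relevant variables, but it also moves the estimate away from the minimizer of the cost.

To remove this bias, Cerone, Fosson, Re and Regruto \cite{cer25} drive the threshold of ISTA with a leaky integral of the gradient, and call the resulting method I-ISTA. Their main theorem \cite[Proposition 1]{cer25} says that, for strongly convex costs and suitable parameters, a step of I-ISTA is contractive and the iterates converge. A separate result \cite[Lemma 1]{cer25} identifies the limit as the unbiased solution.

This paper makes two contributions. The main one is a simpler proof of both results, in which I-ISTA is compared with plain gradient descent, rather than with ISTA at a frozen threshold. The second is an extension of the convergence statement beyond strong convexity, a question raised in the conclusions of \cite{cer25}.

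Sec.~\ref{sec:PS} recalls the algorithm and the related work. Sec.~\ref{sec:PA} presents the idea, and Sec.~\ref{sec:CA} completes the proof. Sec.~\ref{sec:NS} contains the extension, on which the main proof does not depend, and Sec.~\ref{sec:C} concludes.

\section{Problem Statement}\label{sec:PS}
Let $f:\R^n\to\R$ be convex and differentiable, and let it attain its minimum $\fstar$. We write $\|\cdot\|$ for the Euclidean norm and $r_+=\max\{r,0\}$. The shrinkage-thresholding operator is
\begin{equation}\label{soft}
\soft_t(u)=\sign(u)\,(|u|-t)_+,\qquad t,u\in\R,
\end{equation}
and it acts componentwise when $t$ and $u$ are vectors. This is the explicit formula in \cite[Eq.~(2)]{cer25}, read for every real $t$; other conventions for $t<0$ are covered in Remark~\ref{rem:neg}.

Given a stepsize $\tau>0$, a leakage $\alpha\in(0,1)$ and a gain $k_i\in\R$, I-ISTA is the iteration $w(k+1)=T(w(k))$ on pairs $w=(x,\lambda)\in\R^{2n}$, where
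\begin{equation}\label{T}
T(x,\lambda)=\Big(\soft_{\tau\lambda}\big(x-\tau\nabla f(x)\big),\;\;(1-\alpha)\lambda+k_i\nabla f(x)\Big).
\end{equation}

\begin{problem}
Under the hypotheses of \cite{cer25}, show by a direct argument that $T$ is contractive and that $w(k)$ converges to $(\xstar,0)$, where $\xstar$ minimizes $f$.
\end{problem}

\subsection{Related literature}
The only earlier convergence proof for I-ISTA that we know of is in \cite{cer25}; Remark~\ref{rem:comp} compares it with ours. Other feedback laws for the threshold appear in \cite{pur17,cer23}.

Closer to our argument are analyses of thresholds prescribed in advance. Jiao, Jin and Lu \cite[Lemma 1]{jia17} start from the bound \eqref{near} below, and from the case $t=0$ of \eqref{joint}, for positive thresholds. Fest et al.\ \cite{fes23} interpret a varying penalty as an inexact proximal gradient step. We claim no novelty for these devices, nor for the median formula in Sec.~\ref{sec:PA}, which is folklore. Our contribution is to apply them to the closed loop \eqref{T}.

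Sec.~\ref{sec:NS} is related to gradient descent with relative errors \cite{pol87,dek16,gan20}. In particular, its stepsize bound has the form of the one in \cite{gan20}. In those works the error is bounded by the current gradient, whereas here it depends on all past gradients. We therefore use a small-gain argument, a standard tool of control theory that is applied to gradient methods in, e.g., \cite{ned16}.

\section{Proposed approach}\label{sec:PA}
Thresholding moves a number by no more than the threshold. Indeed, $\soft_0$ is the identity and $r\mapsto r_+$ is $1$-Lipschitz, so \eqref{soft} gives
\begin{equation}\label{near}
|\soft_t(u)-u|\le |t|\qquad\text{for all } t,u\in\R.
\end{equation}
Hence I-ISTA is gradient descent with an error bounded by the control input:
\begin{equation}\label{gd}
x(k+1)=x(k)-\tau\big(\nabla f(x(k))+e(k)\big),\qquad \|e(k)\|\le\|\lambda(k)\|.
\end{equation}
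To obtain contractivity together with convergence, we use the two-point form
\begin{equation}\label{joint}
|\soft_s(u)-\soft_t(v)|\le|u-v|+|s-t|\qquad\text{if } t=0 \text{ or } s,t\ge0.
\end{equation}
For $t=0$, this follows from \eqref{near} and the triangle inequality. For nonnegative thresholds, $\soft_s(u)$ is the median of $u-s$, $0$ and $u+s$, and a median moves by no more than the largest displacement of its entries.

\section{Convergence analysis}\label{sec:CA}
We work under the two assumptions of \cite{cer25}.
\begin{assumption}\label{ass:mu}
For some $\mu>0$, the function $f(x)-\frac{\mu}{2}\|x\|^2$ is convex.
\end{assumption}
Then $\nabla f$ vanishes at exactly one point, the minimizer $\xstar$. Since $\soft_0$ is the identity, $\wstar=(\xstar,0)$ satisfies $T(\wstar)=\wstar$.
\begin{assumption}\label{ass:beta}
For some $\beta>0$, the function $\frac{\beta}{2}\|x\|^2-f(x)$ is convex.
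\end{assumption}
Set $\sigma=\max\{|1-\tau\mu|,|1-\tau\beta|\}$. We need one textbook consequence of the two assumptions:
\begin{equation}\label{lip}
\nabla f \text{ is $\beta$-Lipschitz}\qquad\text{and}\qquad x\mapsto x-\tau\nabla f(x) \text{ is $\sigma$-Lipschitz}.
\end{equation}
For completeness, we recall why. If $f$ is $C^2$, its Hessian has eigenvalues in $[\mu,\beta]$, so the Jacobians of the two maps have norms at most $\beta$ and $\sigma$. In general, convolve $f$ with a mollifier. This preserves both assumptions, and the gradients converge pointwise because a differentiable convex function is $C^1$.

We first recover the description of the equilibrium in \cite[Lemma 1]{cer25}.
\begin{lemma}\label{lem}
Under Assumption~\ref{ass:mu}, if $\alpha>|k_i|$, then $\wstar$ is the only equilibrium of I-ISTA.
\end{lemma}
\begin{proof}
At an equilibrium $(x,\lambda)$, \eqref{gd} gives $\|\nabla f(x)\|\le\|\lambda\|$, and \eqref{T} gives $\|\lambda\|=\frac{|k_i|}{\alpha}\|\nabla f(x)\|$. Hence both norms vanish.
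\end{proof}

The next result is the main theorem of \cite{cer25}. Its proof does not use Lemma~\ref{lem}.
\begin{proposition}\label{prop}
Let Assumptions~\ref{ass:mu} and \ref{ass:beta} hold, let $\tau<2/\beta$, and suppose that
\begin{equation}\label{xi}
\xi^2=\max\{\sigma^2+k_i^2\beta^2,\ \tau^2+(1-\alpha)^2\}<\tfrac12 .
\end{equation}
Then $T$ is contractive:
\begin{equation}\label{contr}
\|T(w)-T(w')\|^2\le 2\xi^2\,\|w-w'\|^2
\end{equation}
for all $w,w'\in\R^n\times\R^n_+$, and also for all $w\in\R^{2n}$ when $w'=\wstar$. From every $w(0)\in\R^{2n}$, I-ISTA converges to $\wstar$, with
\begin{equation}\label{rate}
\|w(k)-\wstar\|^2\le(2\xi^2)^k\,\|w(0)-\wstar\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $w=(x,\lambda)$, $w'=(z,\gamma)$, $a=\|x-z\|$ and $b=\|\lambda-\gamma\|$. By \eqref{joint}, \eqref{lip} and the triangle inequality, followed by the Cauchy--Schwarz inequality,
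\begin{align*}
\|T(w)-T(w')\|^2&\le(\sigma a+\tau b)^2+\big(|k_i|\beta a+(1-\alpha)b\big)^2\\
&\le\big(\sigma^2+\tau^2+k_i^2\beta^2+(1-\alpha)^2\big)(a^2+b^2)\le2\xi^2\|w-w'\|^2 .
\end{align*}
Taking $w'=\wstar=T(\wstar)$ and iterating gives \eqref{rate}.
\end{proof}

\begin{remark}\label{rem:comp}
Like \cite{cer25}, we rely on \eqref{lip} and estimate the two blocks of $T$ separately. The original proof also uses a case analysis of the equilibrium on and off its support, a quoted contraction theorem for ISTA at a fixed threshold, a second case analysis for the dependence on the threshold, and the Banach fixed-point theorem. Here, \eqref{near} and \eqref{joint} replace all four. The proof also shows that \eqref{xi} can be relaxed: it is enough that the two terms in the maximum have sum less than $1$, and this sum then replaces $2\xi^2$.
\end{remark}

\begin{remark}\label{rem:neg}
In \cite{cer25}, the bounds on $\soft$ are stated for nonnegative thresholds and then used on all of $\R^{2n}$. With formula \eqref{soft}, however, negative thresholds occur, and \eqref{contr} cannot hold for all pairs. For example, take $f(x)=x^2/2$, $\mu=\beta=1$, $\tau=\frac12$, $\alpha=\frac34$ and $k_i=\frac14$, so that $\xi^2=\frac5{16}$. Then $T(-4,0)=(-2,-1)$, and the first component of $T(x,-1)$ is $(x+\sign(x))/2$, which is discontinuous. Our convergence proof is unaffected, because it compares the iterates only with $\wstar$.

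If one instead applies $\soft$ with $t_+$ or $|t|$ in place of $t$, then \eqref{joint} holds for all $s,t$, since both replacements are $1$-Lipschitz. The same proof then gives \eqref{contr} on all of $\R^{2n}$. Proposition~\ref{prop} also holds if $\lambda(k+1)$ is projected onto $\R^n_+$, since the projection is non-expansive and fixes $0$.
\end{remark}

\section{Non-strongly convex case}\label{sec:NS}
The experiments in \cite{cer25} use $\alpha\le0.05$, so that $\xi^2>0.9$ and Proposition~\ref{prop} does not apply to them. The representation \eqref{gd} covers this regime too, even without Assumption~\ref{ass:mu}.

\begin{proposition}\label{prop2}
Let Assumption~\ref{ass:beta} hold, and suppose that $\delta=|k_i|/\alpha<1$ and $\tau\beta(1+\delta)<2$. Then $\nabla f(x(k))\to0$ and $\lambda(k)\to0$ from every initial point. Suppose further that, for some $\nu>0$, $f$ satisfies the Polyak--{\L}ojasiewicz inequality (see \cite{kar16})
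\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\nu\,(f(x)-\fstar)\qquad\text{for all } x\in\R^n.
\end{equation}
Then $w(k)$ converges at a linear rate to $(\bar x,0)$, where $\bar x$ is a minimizer of $f$.
\end{proposition}
\begin{proof}
Set $g(k)=\nabla f(x(k))$ and $\theta=(\tau\beta-1)_+$. The hypotheses give $\theta(1+\delta)<1-\delta$, hence
\[
c=\sqrt{\delta^2+\theta(1+\delta)^2}<1 .
\]
Assumption~\ref{ass:beta} implies $f(x+h)\le f(x)+\nabla f(x)^\top h+\frac\beta2\|h\|^2$. We apply this to \eqref{gd}, omitting the index $k$ on the right:
\begin{align*}
\tfrac2\tau\big[f(x(k+1))-f(x(k))\big]&\le\|e\|^2-\|g\|^2+(\tau\beta-1)\|g+e\|^2\\
&\le\|\lambda\|^2-\|g\|^2+\theta\,(\|g\|+\|\lambda\|)^2 .
\end{align*}
Fix $N$, and let $G$ and $L$ be the $\ell_2$ norms of $(g(k))_{k=0}^N$ and $(\lambda(k))_{k=0}^N$. Summing over $k$ gives
\begin{equation}\label{gain1}
G^2\le p^2+L^2+\theta\,(G+L)^2,\qquad p^2=\tfrac2\tau\big(f(x(0))-\fstar\big).
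\end{equation}
The update of $\lambda$ gives $L\le\|\lambda(0)\|+(1-\alpha)L+|k_i|G$, that is,
\begin{equation}\label{gain2}
L\le\delta G+q,\qquad q=\|\lambda(0)\|/\alpha .
\end{equation}
Substituting \eqref{gain2} in \eqref{gain1} and using the triangle inequality in $\R^3$, we obtain
\[
G\le\big\|G\,\big(0,\delta,\sqrt\theta(1+\delta)\big)+\big(p,q,\sqrt\theta\,q\big)\big\|\le cG+\sqrt{p^2+(1+\theta)q^2}.
\]
Since $c<1$, this bound and \eqref{gain2} yield
\begin{equation}\label{sum}
G^2+L^2\le C\,\big(f(x(0))-\fstar+\|\lambda(0)\|^2\big),
\end{equation}
where $C$ depends only on $\tau,\beta,\alpha,k_i$. Letting $N\to\infty$ proves the first claim.

Now assume \eqref{PL}, and let $E(k)=\sum_{j\ge k}\big(\|g(j)\|^2+\|\lambda(j)\|^2\big)$. Applying \eqref{sum} to the trajectory started at $w(k)$, and then \eqref{PL}, gives
\[
E(k)\le C'\big(E(k)-E(k+1)\big),\qquad C'=\max\{2,\,C,\,C/(2\nu)\}.
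\]
Thus $E(k)\le(1-1/C')^kE(0)$. Since $\|\lambda(k)\|\le\sqrt{E(k)}$ and $\|x(k+1)-x(k)\|\le\tau\sqrt{2E(k)}$, the sequence $w(k)$ converges at a linear rate to some $(\bar x,0)$. Finally, $f(x(k))-\fstar\le E(k)/(2\nu)\to0$, so $f(\bar x)=\fstar$.
\end{proof}

For $f(x)=\frac12\|Ax-y\|^2$ with $A\neq0$, inequality \eqref{PL} holds with $\nu$ the smallest nonzero eigenvalue of $A^\top A$. With $\tau=1/\beta=\|A\|_2^{-2}$, the conditions of Proposition~\ref{prop2} reduce to $|k_i|<\alpha$. Both experiments in \cite{cer25} satisfy them, as they use this stepsize with $k_i=10^{-3}$ and $\alpha\in\{0.05,0.02\}$.

\section{Conclusions}\label{sec:C}
I-ISTA is gradient descent with an error no larger than its control input. This observation, with its two-point form, gives the equilibrium, the contraction factor and the convergence result of \cite{cer25} in a few lines. It also gives convergence to an unbiased solution for least-squares costs without strong convexity. When $f$ has several minimizers, our argument does not show that the limit is the sparse one, as observed in the simulations of \cite{cer25}.

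\end{document}
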